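\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}
\usepackage{times}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcW}{\mathcal{W}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Tight Logarithmic Approximation Guarantee\\for Fuzzy $k$-means++}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper analyzes the counterpart of $k$-means++ seeding for fuzzy $k$-means (fuzzy $c$-means), in which each new center is drawn from the data with probability proportional to the current fuzzy cost. It is shown that for every fixed fuzzifier and in every metric space, $k$ centers drawn in this way give an $O(\log k)$ approximation in expectation, and $\beta k$ centers give a constant-factor approximation for any constant $\beta>1$. The previous guarantee for fuzzy seeding was $O(k\log k)$. A matching lower bound determines the worst-case ratio, up to a constant factor, for every number $t\geq k$ of centers.
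\end{abstract}

\section{Introduction}
\label{sec:intro}

Fuzzy $k$-means, also called fuzzy $c$-means, is a standard formulation of soft clustering \citep{Dunn1973,Bezdek1981}. Each of $n$ data points divides one unit of membership among $k$ centers. It pays its squared distance to each center, weighted by the $m$th power of the membership, where $m>1$ is a parameter called the fuzzifier. The usual method of solution alternates between updating memberships and updating centers. Like Lloyd's algorithm, it can end at a solution that is arbitrarily worse than the optimum \citep{Blomer2016}, so the choice of initial centers matters.

For ordinary (hard) $k$-means, the initial centers are commonly chosen by $k$-means++, which takes $O(nkd)$ time in $d$ dimensions and gives an expected $O(\log k)$ approximation \citep{Arthur2007}. \citet{Blomer2016} pointed out that no similar guarantee was known for fuzzy $k$-means. The natural candidate is to sample each center with probability proportional to the current \emph{fuzzy} cost, a rule referred to here as fuzzy $k$-means++. Seeding by the fuzzy cost was proposed by \citet{Liu2021}, who obtained a ratio of $O(k\log k)$. This leaves open whether fuzzy $k$-means++ matches the guarantee of its hard counterpart.

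The present paper shows that it does (see Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). With exactly $k$ centers the expected ratio is $O(\log k)$, and with $\beta k$ centers it is bounded by a constant for every constant $\beta>1$. No assumption is made on the data or the metric. The bound is tight for every number of centers (Theorem~\ref{thm:lower}). Moreover the fuzzy weights are needed: on the fuzzy objective, ordinary $k$-means++ can lose a factor of order $k^{m-1}$ even with $\beta k$ centers (Proposition~\ref{prop:hard}).

The difficulty is that the analysis of $k$-means++ rests on the fact that one sample suffices to serve an optimal cluster. In a fuzzy clustering, a point may owe its low cost to a crowd of centers spread over many distance scales, and no single sample serves it well. The way around this comes from the bi-criteria analysis of \citet{Wei2016}. There, a part of the cost that cannot be bounded directly is eliminated by combining spare centers with the fact that the cost never increases. This idea is used here in the following form: a set of points that is still expensive late in the run was at least as expensive all along, so it must have attracted many samples. It is therefore enough to count the samples taken by crowd-served points. When there are no spare centers, they are created in the analysis by deleting centers from the optimal solution.

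Related work is reviewed next. Section~\ref{sec:prelim} defines the problem and the algorithm, and Section~\ref{sec:results} presents the results. The upper bound is proved in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} lists remaining questions. The lower bounds are proved in the appendix.

\subsection{Related Work}
\label{sec:relWork}

\citet{Aggarwal2012} obtained an approximation algorithm for fuzzy $k$-means by comparing its objective with that of hard $k$-means, at a loss polynomial in $k$. \citet{Blomer2016,Blomer2018,Blomer2020} gave coresets and $(1+\epsilon)$-approximation algorithms whose running times are exponential in $k$. \citet{Huleihel2021} studied the problem with access to a similarity oracle. Seeding in the style of $k$-means++ was evaluated empirically by \citet{Stetco2015} and analyzed by \citet{Liu2021}. Up to normalization, the same objective appears as $k$-harmonic means \citep{Zhang1999} and as power $k$-means with a fixed negative exponent \citep{Xu2019}, so the results below apply to these problems as well.

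Much more is known in the hard case. \citet{Arthur2007} proved that the expected ratio of $k$-means++ is $\Theta(\log k)$. With $O(k)$ centers, \citet{Aggarwal2009} obtained a constant ratio with constant probability. \citet{Wei2016} obtained one in expectation for $\beta k$ centers and every $\beta>1$. \citet{Makarychev2020} showed that with $\Delta$ extra centers the ratio grows as $\log(k/\Delta)$, and \citet{Kaplan2026} sharpened the bounds, making them exact for metric $k$-median.

Several devices from earlier work appear in the proofs. Wasted samples are charged at the average cost of an uncovered cluster as in \citet{Dasgupta2013}, and sampling is run with exponential clocks as in \citet{Makarychev2020}. The differential inequality in Lemma~\ref{lem:decay} is of the kind used by \citet{Chen2025} for randomly pivoted Cholesky. Deleting optimal centers to gain slack is familiar from the analysis of local search \citep{CohenAddad2016}, and the grouping in Section~\ref{sec:proofs:levels} is the usual filtering step \citep{Charikar2002}.

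\section{Preliminaries}
\label{sec:prelim}

\subsection{Problem Definition}

The input is a multiset $\mcX$ of $n$ points in a metric space with metric $D$. An exponent $\ell\geq1$ and a fuzzifier $m>1$ are fixed, and $p=\ell/(m-1)$. For a finite non-empty multiset $C$ of centers, the potential of a point $x$ is
\begin{equation}\label{eqn:potential}
\phi_C(x)=\min_{u\geq0,\ \sum_c u_c=1}\ \sum_{c\in C}u_c^m D(x,c)^\ell=g_C(x)^{1-m},
\qquad g_C(x)=\sum_{c\in C}D(x,c)^{-p}.
\end{equation}
If $x$ coincides with a center, then $g_C(x)=\infty$ and $\phi_C(x)=0$. Otherwise the minimum is attained at $u_c=D(x,c)^{-p}/g_C(x)$. For $\mcS\subseteq\mcX$, write $\phi_C(\mcS)=\sum_{x\in\mcS}\phi_C(x)$. The benchmark $\phi^\ast$ is the infimum of $\phi_C(\mcX)$ over all choices of $k$ centers in the metric space. Fuzzy $k$-means is the case of Euclidean distance with $\ell=2$.

It is convenient to work with the \emph{soft distance} $\sigma_C(x)=g_C(x)^{-1/p}$, for which $\phi_C(x)=\sigma_C(x)^\ell$. For $r>0$ and a finite multiset $P$, define also
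\[
\kappa(r,\delta)=\min\{1,(r/\delta)^p\},\qquad N_P(x,r)=\sum_{o\in P}\kappa(r,D(x,o)),
\]
with $\kappa(r,0)=1$. Thus $N_P(x,r)$ is a soft count of the points of $P$ within distance $r$ of $x$, and it is non-decreasing in $r$. Throughout, a \emph{constant} is a positive number depending only on $\ell$ and $m$, and $a\lesssim b$ means that $a$ is at most a constant times $b$.

\subsection{Fuzzy $k$-means++ Algorithm}

Algorithm~\ref{alg:fuzzy} states the seeding rule. Since $g_C(x)$ gains one term with each new center, selecting $t$ centers takes $O(nt)$ distance evaluations and arithmetic operations, or $O(ntd)$ time in $d$ dimensions. Later alternating updates can only lower the potential and are not considered.

\begin{algorithm}[tb]
\caption{Fuzzy $k$-means++}
\label{alg:fuzzy}
\begin{algorithmic}
\STATE {\bfseries Input:} Data $\mcX$, number of centers $t$
\STATE Let $C$ consist of one uniformly random point of $\mcX$.
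\WHILE{$|C|<t$ and $\phi_C(\mcX)>0$}
\STATE Draw $z\in\mcX$ with probability $\phi_C(z)/\phi_C(\mcX)$ and add it to $C$.
\STATE Update $g_C(x)$ and $\phi_C(x)$ for all $x\in\mcX$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Basic Lemmas Regarding the Fuzzy Potential}

\begin{lemma}\label{lem:basic}
For any centers $C$ and any points $x,y,z$ of the metric space:
\begin{enumerate}
\item[(a)] $\phi_C(x)\leq D(x,C)^\ell\leq|C|^{m-1}\phi_C(x)$, and adding centers does not increase $\phi_C(x)$.
\item[(b)] $\sigma_C(y)\leq\sigma_C(x)+D(x,y)$.
\item[(c)] If $\sigma_C(x)>0$, then $\phi_{C+z}(x)\leq\bigl(1-c_0\,\kappa(\sigma_C(x),D(x,z))\bigr)\phi_C(x)$, where $c_0=1-2^{1-m}$.
\item[(d)] If $P\subseteq C$ and $g_P(x)\geq g_{C\setminus P}(x)$, then $\phi_P(x)\leq2^{m-1}\phi_C(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (d) follow from \eqref{eqn:potential}. Let $\sigma=\sigma_C(x)$. If $\sigma=0$, then (b) follows from (a). Otherwise $D(x,c)\geq\sigma$ gives $D(y,c)\leq(1+D(x,y)/\sigma)D(x,c)$ for all $c\in C$, which implies (b). For (c), adding $z$ multiplies $g_C(x)$ by at least $1+\kappa$, where $\kappa=\kappa(\sigma,D(x,z))\in[0,1]$. By convexity, $(1+\kappa)^{1-m}\leq1-c_0\kappa$.
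\end{proof}

Because of part (b), the single-cluster lemma of \citet[Lemma 3.2]{Arthur2007} remains valid with fuzzy weights. Their argument is repeated in Appendix~\ref{app:single}. For $\mcA\subseteq\mcX$, let
\[
\rho(\mcA)=4^\ell\inf_o\sum_{x\in\mcA}D(x,o)^\ell .
\]

\begin{lemma}\label{lem:single}
If $z$ is drawn from $\mcA$ with probability $\phi_C(z)/\phi_C(\mcA)$, then $\E[\phi_{C+z}(\mcA)]\leq\rho(\mcA)$.
\end{lemma}

Note that $\rho(\mcA)$ is a hard clustering cost. For the points nearest to an optimal center, it can exceed their fuzzy cost by a factor of order $k^{m-1}$.

\section{Main Results}
\label{sec:results}

\begin{theorem}\label{thm:main}
There is a constant $K=K(\ell,m)$ such that for every dataset and all $t\geq k\geq1$, the potential $\phi$ of the centers returned by Algorithm~\ref{alg:fuzzy} satisfies
\[
\E[\phi]\leq K\left(\frac kt\right)^{m-1}\ln\left(2+\frac{k}{t-k+1}\right)\phi^\ast .
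\]
\end{theorem}

The factor $(k/t)^{m-1}$ reflects the fact that repeating centers lowers the fuzzy potential, and it matters only when $t$ is much larger than $k$. Setting $t=k$ and $t=\beta k$ gives the two cases of most interest.

\begin{corollary}\label{cor:main}
With exactly $k$ centers, $\E[\phi]\leq K\ln(k+2)\,\phi^\ast$. With $\beta k$ centers, where $\beta>1$,
\[
\E[\phi]\leq K\beta^{1-m}\ln\left(2+\frac1{\beta-1}\right)\phi^\ast .
\]
\end{corollary}

Apart from the constant, Theorem~\ref{thm:main} cannot be improved for any pair $(k,t)$.

\begin{theorem}\label{thm:lower}
For all $t\geq k\geq1$, there is a Euclidean dataset with $\phi^\ast>0$ on which
\[
\E[\phi]\gtrsim\left(\frac kt\right)^{m-1}\ln\left(2+\frac{k}{t-k+1}\right)\phi^\ast .
\]
\end{theorem}

\subsection{Comparisons to Existing Results}
\label{sec:results:compare}

The closest result is that of \citet{Liu2021}, who give ratios of $O(k^2\log k)$ for ordinary $k$-means++ seeding and $O(k\log k)$ for seeding by the fuzzy potential. Corollary~\ref{cor:main} removes the factor of $k$ from the latter.

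By Lemma~\ref{lem:basic}(a), any $\alpha$-approximation for hard $k$-means is an $\alpha k^{m-1}$-approximation for fuzzy $k$-means \citep{Aggarwal2012,Blomer2016}. For ordinary $k$-means++ this gives $O(k^{m-1}\log k)$. The next proposition shows that the polynomial loss does occur for that algorithm, and that constant-factor oversampling does not remove it.

\begin{proposition}\label{prop:hard}
Let $t\geq k\geq4$. If Algorithm~\ref{alg:fuzzy} draws points with weights $D(z,C)^\ell$ in place of $\phi_C(z)$, then on some Euclidean dataset with $\phi^\ast>0$ the expected fuzzy potential is $\gtrsim(k^m/t)\,\phi^\ast$.
\end{proposition}

For $t\leq2k$, Theorem~\ref{thm:main} has the same order as the bounds for hard clustering in \citet{Arthur2007} and \citet{Makarychev2020}. The second part of Corollary~\ref{cor:main} is the fuzzy counterpart of the guarantee of \citet{Wei2016}. Unlike the constants in those papers, $K$ is large, and no attempt has been made to optimize it.

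\section{Proofs}
\label{sec:proofs}

The algorithm is analyzed in continuous time. Starting from a non-empty multiset of centers, each data point $x$ becomes a center at rate $\phi_T(x)$, its potential at the current time $T$. This is a Markov chain with finitely many states, and it stops when the potential reaches zero. Given the past and the time of a selection, the selected point has the distribution used in Algorithm~\ref{alg:fuzzy}. The subscripts $C$ and $T$ are dropped when the current centers are meant.

A selection from $\mcS$ is called a \emph{hit} of $\mcS$. The expected number of hits of $\mcS$ between two stopping times equals the expected integral of $\phi_T(\mcS)$ between them. A bound holds \emph{from any state} if it holds for every non-empty multiset of initial centers. By the strong Markov property, it then also holds conditionally at any stopping time. For example, Lemma~\ref{lem:single} shows that from any state,
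\begin{equation}\label{eqn:hits}
\E[\text{number of hits of $\mcA$ within time $T$}]\leq1+T\rho(\mcA).
\end{equation}
The monotonicity argument described in the introduction takes the form
\begin{equation}\label{eqn:mono}
\phi_T(\mcS)\leq\frac1T\int_0^T\phi_{T'}(\mcS)\,dT',
\end{equation}
where the expectation of the integral is the expected number of hits.

The main intermediate result is Lemma~\ref{lem:key}. It splits the data into points whose hard cost is comparable to their fuzzy cost and points that are rarely hit. For $\Lambda>0$, call a multiset $G$ of centers \emph{$\Lambda$-rigid} if $|G|=1$, or if $\phi_{G-o}(\mcX)\geq\phi_G(\mcX)+\Lambda$ for every $o\in G$. For integers $s\geq0$, set
\[
T_s=2^{-sm}/\Lambda,\qquad \eps_s=2^{-s/m}.
\]

\begin{lemma}\label{lem:key}
There are constants $s_0$ and $K_0$ with the following property. Let $G$ be $\Lambda$-rigid with $\phi_G(\mcX)\leq2J\Lambda$, where $J\geq1$. For every integer $s\geq s_0$ there is a set $\mcB_s\subseteq\mcX$ such that:
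\begin{enumerate}
\item[(a)] Every $x\notin\mcB_s$ satisfies $T_s\,D(x,G)^\ell\lesssim\eps_s\,\phi_G(x)/\Lambda$.
\item[(b)] From any state, the expected number of hits of $\mcB_s$ within time $T_s$ is $\lesssim\eps_sJ$.
\item[(c)] If $2^s>K_0J$, then from any state, each $x\in\mcB_s$ is hit within time $T_s$ with probability $\lesssim\eps_s\,\phi_G(x)/\Lambda$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:key} is proved in Section~\ref{sec:proofs:key}, and Theorem~\ref{thm:main} is derived from it in Section~\ref{sec:proofs:main}.

\subsection{Proof of Lemma~\ref{lem:key}}
\label{sec:proofs:key}

For a point $x$ with $\sigma(x)>0$, define its \emph{influx}
\[
I(x)=\sum_{z\in\mcX}\phi(z)\,\kappa(\sigma(x),D(x,z)).
\]
By Lemma~\ref{lem:basic}(c), the drift (expected rate of change) of $\phi(x)$ satisfies
\begin{equation}\label{eqn:drift}
\text{drift of }\phi(x)\ \leq\ -c_0\,I(x)\,\phi(x).
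\end{equation}
Two lower bounds on the influx are needed. The first, in Section~\ref{sec:proofs:decay}, holds on average and is useful when the crowd-served points depend on few centers in total. The second, in Section~\ref{sec:proofs:heavy}, holds for a single point whose crowd consists of centers with much data close to them. The two are combined in Section~\ref{sec:proofs:levels}.

\subsubsection{Decay of the potential near a crowd}
\label{sec:proofs:decay}

Both bounds use the following observation that distant points share little membership.

\begin{lemma}\label{lem:overlap}
Let $v,v'$ be probability vectors indexed by a finite multiset $P$. Suppose that for some points $z,z'$ and some $r,r',\Gamma>0$, we have $v(o)\leq\kappa(r,D(z,o))/\Gamma$ and $v'(o)\leq\kappa(r',D(z',o))/\Gamma$ for all $o\in P$. Then
\[
\langle v,v'\rangle\leq\frac{2^p}{\Gamma}\bigl(\kappa(r,D(z,z'))+\kappa(r',D(z,z'))\bigr).
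\]
\end{lemma}
\begin{proof}
Each $o$ is at distance at least $D(z,z')/2$ from $z$ or from $z'$. In the first case $v(o)\leq2^p\kappa(r,D(z,z'))/\Gamma$, and the corresponding entries of $v'$ sum to at most $1$. The second case is symmetric.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $\mcS\subseteq\mcX$, and suppose that each $x\in\mcS$ has a radius $r_x>0$ with $N_P(x,r_x)\geq\Gamma>0$. Then from any state and for all $T>0$,
\[
\E[\phi_T(\mcS)]\leq\sum_{x\in\mcS}r_x^\ell+\frac{2^{p+1}|P|}{c_0\,\Gamma\,T}.
\]
\end{lemma}
\begin{proof}
Let $b=\sum_{x\in\mcS}r_x^\ell$. In the current state, let $\mcS'$ consist of those $x\in\mcS$ with $\sigma(x)\geq r_x$, so that $\phi(\mcS')\geq(\phi(\mcS)-b)_+$. For $x\in\mcS'$, let $v_x$ be the probability vector on $P$ proportional to $\kappa(\sigma(x),D(x,o))$. Its normalizing sum is at least $\Gamma$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:overlap},
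\[
\phi(\mcS')^2=\Bigl(\sum_{o\in P}\sum_{x\in\mcS'}\phi(x)v_x(o)\Bigr)^2
\leq|P|\sum_{x,z\in\mcS'}\phi(x)\phi(z)\langle v_x,v_z\rangle
\leq\frac{2^{p+1}|P|}{\Gamma}\sum_{x\in\mcS'}\phi(x)I(x).
\]
By \eqref{eqn:drift}, the drift of $\phi(\mcS)$ is therefore at most $-\eta(\phi(\mcS)-b)_+^2$, where $\eta=c_0\Gamma/(2^{p+1}|P|)$. By Jensen's inequality, the non-increasing function $f(T)=\E[\phi_T(\mcS)]-b$ satisfies $f'\leq-\eta f^2$ as long as it is positive. Hence $(1/f)'\geq\eta$ on that range, and $f(T)\leq1/(\eta T)$.
\end{proof}

\subsubsection{Heavy and light centers}
\label{sec:proofs:heavy}

Fix $G$, $\Lambda$ and $J$ as in Lemma~\ref{lem:key}. If $|G|\geq2$, define for each $o\in G$ a radius and a \emph{core},
\[
R_o=\sigma_{G-o}(o),\qquad \mcW_o=\{x\in\mcX: D(x,o)\leq R_o/3\}.
\]
Call $o$ \emph{heavy} if $|\mcW_o|R_o^\ell\geq2^{-\ell-1}\Lambda$, and \emph{light} otherwise. If $|G|=1$, its center is called light. Let $\mcH$ and $\mcL$ denote the heavy and light centers.

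Heavy centers have $R_o>0$. Their cores are pairwise disjoint, because $D(o,o')\geq\max\{R_o,R_{o'}\}$ for distinct $o,o'\in G$. The definition of $R_o$ also gives
\begin{equation}\label{eqn:sparse}
N_G(o,R_o)\leq2\qquad\text{for all }o\in\mcH.
\end{equation}

\begin{lemma}\label{lem:light}
There is a constant $K_0$ such that $|\mcL|\leq K_0J$.
\end{lemma}
\begin{proof}
Assume $|G|\geq2$ and consider deleting a light center $o$. By Lemma~\ref{lem:basic}(b), each $x\in\mcW_o$ then has potential at most $(2R_o)^\ell$, so the core contributes less than $\Lambda/2$ to the increase. By rigidity, the other points contribute at least $\Lambda/2$.

A point $x\notin\mcW_o$ with $\phi_G(x)=0$ coincides with another center and contributes nothing. Any other $x\notin\mcW_o$ has $\sigma_{G-o}(x)\leq R_o+D(x,o)\leq4D(x,o)$. Its membership $u_{xo}=D(x,o)^{-p}/g_G(x)$ is therefore at most $4^p/(1+4^p)$, and its potential increases by
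\[
\bigl((1-u_{xo})^{1-m}-1\bigr)\phi_G(x)\lesssim u_{xo}\,\phi_G(x).
\]
Summing over $o\in\mcL$ and using $\sum_ou_{xo}=1$ gives $|\mcL|\Lambda/2\lesssim\phi_G(\mcX)\leq2J\Lambda$.
\end{proof}

There may be far more than $J$ heavy centers, in which case Lemma~\ref{lem:decay} is too weak for them. The next lemma does not depend on their number. It says that if a point is served much worse than its heavy crowd would serve it, then many cores in that crowd are also expensive and are being hit quickly.

\begin{lemma}\label{lem:influx}
Let $N_0=2^{2p+5}$. For any current centers $C$, if $\sigma(x)>0$ and $N=N_{\mcH}(x,\sigma(x))\geq N_0$, then $I(x)\gtrsim\Lambda N^m$.
\end{lemma}
\begin{proof}
Write $\sigma=\sigma_C(x)$, and give each point $y$ the weight $\kappa_y=\kappa(\sigma,D(x,y))\in(0,1]$. The total weight of $\mcH$ is $N$ and that of $C$ is $1$.

Order $\mcH$ by distance from $x$, and let $\mcH_1$ be the longest initial segment of weight at most $N/2$. Its weight exceeds $N/2-1$. For $o\in\mcH_1$ and $o'\in\mcH\setminus\mcH_1$, we have $D(o,o')\leq2D(x,o')$ and hence $(\sigma/D(o,o'))^p\geq2^{-p}\kappa_{o'}$. Summing over $o'$ shows that
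\begin{equation}\label{eqn:inner}
(R_o/\sigma)^p\leq2^{p+1}/N\leq1\qquad\text{for all }o\in\mcH_1 .
\end{equation}

Set $\Gamma=N_0/(2N)\leq1/2$. Say that $c\in C$ is \emph{close} to $o\in\mcH_1$ if $D(o,c)\leq D(x,c)/2$. In that case $D(x,o)\geq D(x,c)/2$, so $\kappa_o\leq2^p\kappa_c$. For the remaining centers, \eqref{eqn:inner} gives
\begin{equation}\label{eqn:notClose}
\sum_{c\text{ not close to }o}\left(\frac{R_o}{D(o,c)}\right)^p\leq2^p\left(\frac{R_o}{\sigma}\right)^p\leq\Gamma .
\end{equation}

Let $\mcH_2$ consist of those $o\in\mcH_1$ for which $\sum_{c\text{ close to }o}\kappa(R_o,D(o,c))\geq\Gamma$, and let $w$ be the weight of $\mcH_2$. For $o\in\mcH_2$, normalize the terms of this sum to obtain a probability vector $v_o$ on $C$, supported on the centers close to $o$. Then
\begin{align*}
w^2=\Bigl(\sum_{c\in C}\sum_{o\in\mcH_2}\kappa_ov_o(c)\Bigr)^2
&\leq\sum_{c\in C}\frac1{\kappa_c}\Bigl(\sum_{o\in\mcH_2}\kappa_ov_o(c)\Bigr)^2\\
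&\leq2^p\sum_{o,o'\in\mcH_2}\min\{\kappa_o,\kappa_{o'}\}\langle v_o,v_{o'}\rangle\\
&\leq\frac{2^{2p+1}}{\Gamma}\sum_{o\in\mcH_2}\kappa_o\,N_G(o,R_o)\ \leq\ \frac{2^{2p+2}}{\Gamma}\,w .
\end{align*}
The four inequalities use, in order, Cauchy--Schwarz with $\sum_c\kappa_c=1$, the bound $\kappa_o\leq2^p\kappa_c$ for close pairs, Lemma~\ref{lem:overlap}, and \eqref{eqn:sparse}. Thus $w\leq N/4$, and $\mcH_1\setminus\mcH_2$ has weight at least $N/4-1\geq N/8$.

Fix $o\in\mcH_1\setminus\mcH_2$. Its sum over close centers is less than $\Gamma<1$, so no term of that sum is truncated at $1$. Together with \eqref{eqn:notClose}, this gives $(R_o/\sigma_C(o))^p\leq2\Gamma=N_0/N\leq1$. By Lemma~\ref{lem:basic}(b), every $z\in\mcW_o$ then has $\sigma_C(z)\geq\frac23\sigma_C(o)$. Since $o$ is heavy,
\[
\phi_C(\mcW_o)\geq(2/3)^\ell\,|\mcW_o|R_o^\ell\,(N/N_0)^{m-1}\gtrsim\Lambda N^{m-1}.
\]
Also $R_o\leq\sigma$ by \eqref{eqn:inner}, so $D(x,z)\leq2\max\{\sigma,D(x,o)\}$ and $\kappa_z\geq2^{-p}\kappa_o$ for $z\in\mcW_o$. Summing $\phi_C(z)\kappa_z$ over the disjoint cores of $\mcH_1\setminus\mcH_2$ proves the lemma.
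\end{proof}

\subsubsection{Levels and completion of the proof}
\label{sec:proofs:levels}

Points with $\phi_G(x)=0$ are given level $0$. For any other $x\in\mcX$, let $P\in\{\mcH,\mcL\}$ be the class with the larger value of $g_P(x)$, breaking ties arbitrarily, and call $x$ a \emph{$P$-point}. Define radii $r_i=r_i(x)$ by
\[
r_i^p=2^{i(1+1/m)}\,\sigma_P(x)^p,\qquad i=0,1,2,\dots
\]
Since $(1+1/m)(m-1)=m-1/m$, Lemma~\ref{lem:basic}(d) gives
\begin{equation}\label{eqn:scale}
T_i\,r_i^\ell=\eps_i\,\phi_P(x)/\Lambda\lesssim\eps_i\,\phi_G(x)/\Lambda .
\end{equation}
The \emph{level} of $x$ is the least $h\geq0$ with $N_P(x,r_{h+1})<2^{h+1}$. Because $N_P(x,r_0)=1$,
\begin{equation}\label{eqn:level}
|P|\geq N_P(x,r_i)\geq2^i\qquad\text{for }0\leq i\leq h.
\end{equation}
Let $M$ be the number of centers of $P$ within distance $r_{h+1}$ of $x$. For every other center, its term in $N_P(x,r_h)$ is $2^{-1-1/m}$ times its term in $N_P(x,r_{h+1})$. Hence $2^h\leq M+2^{h-1/m}$, that is,
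\begin{equation}\label{eqn:count}
M\geq(1-2^{-1/m})\,2^h .
\end{equation}

Choose the integer $s_0$ so that $2^{s_0}\geq N_0$ and $(1-2^{-1/m})2^{s_0}\geq2$. For $s\geq s_0$, let $\mcB_s$ be the set of points of level at least $s$. A point of level $h<s$ either coincides with a center of $G$ or, by \eqref{eqn:count}, has $D(x,G)\leq r_{h+1}\leq r_s$. Part (a) thus follows from \eqref{eqn:scale}. The hits of $\mcB_s$ are counted separately for the two classes, starting from an arbitrary state.

\emph{Light case:} For an $\mcL$-point of level $h\geq s$, split the interval $[0,T_s]$ into $[0,T_h]$ and the windows $[T_i,T_{i-1}]$ with $s<i\leq h$.

To handle the first interval, scan the $\mcL$-points of level $h$ in order of increasing $r_{h+1}(x)$. Associate with each the set of light centers within distance $r_{h+1}(x)$. A point becomes the leader of a new group if its set is disjoint from those of all earlier leaders. Otherwise it joins the group of a leader whose set meets its own, and that leader is within distance $2r_{h+1}(x)$. By \eqref{eqn:count} there are $\lesssim2^{-h}|\mcL|$ groups. Applying \eqref{eqn:hits} to each group, and then \eqref{eqn:scale} and Lemma~\ref{lem:light}, the expected number of hits of these points in $[0,T_h]$ is
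\[
\lesssim2^{-h}|\mcL|+T_h\sum_xr_{h+1}(x)^\ell\lesssim\eps_hJ .
\]

For the window $[T_i,T_{i-1}]$, let $\mcS$ be the set of $\mcL$-points of level at least $i$. By \eqref{eqn:level}, Lemma~\ref{lem:decay} applies with $P=\mcL$, radii $r_i(x)$ and $\Gamma=2^i$. The expected number of hits of $\mcS$ in the window is at most
\[
T_{i-1}\,\E[\phi_{T_i}(\mcS)]\lesssim T_i\sum_{x\in\mcS}r_i(x)^\ell+2^{-i}|\mcL|\lesssim\eps_iJ .
\]
Summing over $h\geq s$ and $i>s$, the $\mcL$-points of $\mcB_s$ receive $\lesssim\eps_sJ$ hits in expectation.

\emph{Heavy case:} Fix an $\mcH$-point $x$ of level $h\geq s$. The probability that it is hit within time $T_s$ equals $\E\int_0^{T_s}\phi_T(x)\,dT$. We split the integral according to the current value of $\sigma(x)$, which never increases.

The times at which $\sigma(x)\leq r_s$ contribute at most $T_sr_s^\ell$.

For $s\leq i\leq h$, consider the times at which $r_i<\sigma(x)\leq4r_{i+1}$. At these times, \eqref{eqn:level} and Lemma~\ref{lem:influx} give $I(x)\gtrsim\Lambda2^{im}=1/T_i$. From the first such time onward, $\phi(x)$ can decrease by at most $(4r_{i+1})^\ell$ in total. By \eqref{eqn:drift}, the expected integral of $c_0I(x)\phi(x)$ over these times is therefore at most $(4r_{i+1})^\ell$. They thus contribute $\lesssim T_ir_i^\ell$.

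Finally consider the times at which $\sigma(x)>4\bar r$, where $\bar r=r_{h+1}$. Let $\mcW$ be the set of data points within distance $2\bar r$ of $x$. At these times every $z\in\mcW$ has $\sigma(z)\geq\sigma(x)/2$, so $\phi(x)\leq2^\ell\phi(\mcW)/|\mcW|$. All these times precede the first hit of $\mcW$, so they contribute at most $2^\ell/|\mcW|$. Now each of the $M\geq2$ heavy centers within distance $\bar r$ of $x$ has $R_o\leq2\bar r(M-1)^{-1/p}$. Their cores are disjoint subsets of $\mcW$. By heaviness and \eqref{eqn:count},
\[
|\mcW|\gtrsim M\Lambda(M-1)^{m-1}\,\bar r^{-\ell}\gtrsim\frac{1}{T_hr_h^\ell}.
\]

Altogether, by \eqref{eqn:scale}, the point $x$ is hit within time $T_s$ with probability
\begin{equation}\label{eqn:heavyPoint}
\lesssim\sum_{i=s}^hT_ir_i^\ell\lesssim\eps_s\,\phi_G(x)/\Lambda .
\end{equation}
Summing \eqref{eqn:heavyPoint} over $x$ and adding the light case gives (b). If $2^s>K_0J$, then $\mcB_s$ contains no $\mcL$-points, by \eqref{eqn:level} and Lemma~\ref{lem:light}. In that case \eqref{eqn:heavyPoint} gives (c). $\hfill\qed$

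\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proofs:main}

Fix any multiset $C^\ast$ of $k$ centers. Its optimality is never used, so in this subsection $\phi^\ast$ denotes $\phi_{C^\ast}(\mcX)$. If $\phi^\ast=0$, the data occupy at most $k$ locations and the algorithm selects all of them. Assume then that $\phi^\ast>0$, and set
\[
\Delta=t-k,\qquad L=4\ln\left(2+\frac{k}{\Delta+1}\right).
\]
Let $\tau$ be the time of the $t$th selection, with $\tau=\infty$ and $\phi_\tau=0$ if the process stops before then. We will show that from any state,
\begin{equation}\label{eqn:target}
\E[\phi_\tau(\mcX)]\lesssim L\,\phi^\ast .
\end{equation}

This suffices for the theorem. To account for the uniform first center, start from a single artificial center at the same large distance from all points of $\mcX\cup C^\ast$. The first selection is then uniform. As the distance tends to infinity, the law of the selected points and their potential converge to those of Algorithm~\ref{alg:fuzzy}. To obtain the factor $(k/t)^{m-1}$, which matters only for $t\geq2k$, apply \eqref{eqn:target} to $q=\lfloor t/(2k)\rfloor$ copies of $C^\ast$. These form at most $t/2$ centers and have potential $q^{1-m}\phi^\ast$.

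\subsubsection{Creating spare centers}
\label{sec:proofs:spare}

Define the constants $\nu=\lceil2m(2m+1)\rceil$ and $J_0=4\nu+2$, and fix a constant integer $s_1\geq s_0$ with $2^{s_1}>K_0J_0$. Assume that $t>J_0$. The remaining case is treated at the end.

Starting from $C^\ast$, repeatedly delete the center whose deletion increases the potential least. Let $\delta_1,\dots,\delta_{k-1}$ be the increases, and put $\delta_0=0$ and $\delta_k=\infty$. Since $g\mapsto g^{1-m}$ is convex, deleting a given center from a smaller multiset costs at least as much. The sequence $\delta_j$ is therefore non-decreasing.

Let $j\in\{0,\dots,k-1\}$ be the least index with $\Delta+j\geq J_0$ and $\delta_{j+1}\geq\phi^\ast/(\Delta+j)$. It exists because $j=k-1$ qualifies. Let $G$ be the multiset left after $j$ deletions, and set
\[
J=\Delta+j=t-|G|,\qquad\Lambda=\max\{\delta_j,\ \phi^\ast/J\},\qquad T_\ast=T_{s_1}.
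\]
Then $G$ is $\Lambda$-rigid and $\phi_G(\mcX)\leq\phi^\ast+j\delta_j\leq2J\Lambda$, so Lemma~\ref{lem:key} applies. Note that $T_\ast$ is a constant multiple of $1/\Lambda$.

\begin{lemma}\label{lem:partition}
There is a partition of $\mcX$ into sets $\mcB,\mcA_1,\dots,\mcA_k$, some possibly empty, such that $\sum_i\rho(\mcA_i)\lesssim\phi^\ast$, and from any state the expected number of hits of $\mcB$ within time $T_\ast$ is $\lesssim\phi^\ast/\Lambda$.
\end{lemma}
\begin{proof}
Once $\mcB$ is chosen, the other points are grouped by their nearest center in $C^\ast$. For the first claim it is then enough that $\sum_{x\notin\mcB}D(x,C^\ast)^\ell\lesssim\phi^\ast$.

\emph{Case $J>J_0$:} Either $j=0$, or the minimality of $j$ gives $\delta_j<\phi^\ast/(J-1)$. In both cases $J\Lambda\leq2\phi^\ast$, and hence $\phi_G(\mcX)\leq4\phi^\ast$. Take $\mcB=\mcB_{s_1}$ and apply Lemma~\ref{lem:key}(a) and (b).

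\emph{Case $J=J_0$:} Let $\mcS$ be the set of points with $g_G(x)\geq g_{C^\ast\setminus G}(x)$, and take $\mcB=\mcB_{s_1}\cap\mcS$. By Lemma~\ref{lem:basic}(d), $\phi_G(\mcS)\lesssim\phi^\ast$. Lemma~\ref{lem:key}(c) then bounds the hits of $\mcB$, and Lemma~\ref{lem:key}(a) handles $\mcS\setminus\mcB$. Since $C^\ast\setminus G$ has at most $J_0$ centers, Lemma~\ref{lem:basic}(a) and (d) give $D(x,C^\ast)^\ell\leq(2J_0)^{m-1}\phi_{C^\ast}(x)$ for $x\notin\mcS$.
\end{proof}

\subsubsection{The effect of early hits}
\label{sec:proofs:early}

The sets $\mcA_i$ are called clusters, and a cluster is \emph{covered} once it has been hit. Define
\begin{align*}
\tau'&=\min\{\tau,T_\ast\},&
Y&=(\text{number of hits of $\mcB$ by time $T_\ast$})+\int_0^{T_\ast}\phi_T(\mcB)\,dT,\\
V_i&=\int_0^\infty\phi_T(\mcA_i)\,\one\{\mcA_i\text{ uncovered at }T\}\,dT,&
V&=L+\frac1{\Delta+1}\sum_{i=1}^k(V_i-L)_+ .
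\end{align*}
The total effect of $\mcB$ before time $T_\ast$ will be bounded by the following quantity.

\begin{lemma}\label{lem:early}
$\E[YV/\tau']\lesssim L\,\phi^\ast$.
\end{lemma}

The three factors are dependent, and $Y$ may be concentrated on a rare event. They are separated by the next lemma. A \emph{counter} is an adapted, right-continuous, non-decreasing process $(Z_T)$ with $Z_0=0$. Its \emph{future growth} at a stopping time $\zeta$ is $Z_\infty-Z_\zeta$.

\begin{lemma}\label{lem:product}
Let $(Y_T)$ and $(Z_T)$ be counters, where $Z$ has jumps of size at most $1$, and let $z>0$. Suppose that at every stopping time, the future growth of $Y$ has conditional mean at most $\mu$, and the future growth of $Z$ is at least $z$ with conditional probability at most $\pi$. Then $\E[Y_\infty\one\{Z_\infty\geq2z+1\}]\leq2\mu\pi$.
\end{lemma}
\begin{proof}
Let $\zeta$ be the first time at which $Z\geq z$. On the event $F=\{Z_\infty\geq2z+1\}$ we have $\zeta<\infty$ and $Z_\zeta\leq z+1$, so $Z_\infty-Z_\zeta\geq z$. Conditioning at $\zeta$ gives $\E[Y_\zeta\one_F]\leq\pi\,\E[Y_\infty]\leq\mu\pi$ and $\E[(Y_\infty-Y_\zeta)\one_F]\leq\mu\Pr(\zeta<\infty)\leq\mu\pi$.
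\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:early}]
The variable $Y$ is the final value of a counter that stops at time $T_\ast$. By Lemma~\ref{lem:partition}, its future growth always has conditional mean at most $\mu$, where $\mu$ is a constant multiple of $\phi^\ast/\Lambda$. Define a measure $Q(F)=\E[Y\one_F]/\mu$, of total mass at most $1$, and let $\|\cdot\|$ be the norm of $L^2(Q)$. By Cauchy--Schwarz,
\[
\E[YV/\tau']\leq\mu\,\|V\|\,\|1/\tau'\| .
\]
It remains to show that $\|V\|\lesssim L$ and $\|1/\tau'\|\lesssim\Lambda$.

\emph{Bound on $\|V\|$:} The variable $V_i$ is the hazard accumulated by $\mcA_i$ before its first hit. It is the final value of a continuous counter whose future growth is at least $z$ with conditional probability at most $e^{-z}$. Lemma~\ref{lem:product} gives $Q(V_i\geq y)\leq2e^{-(y-1)/2}\leq4e^{-y/2}$ for $y>1$. Since $L>1$,
\[
\|(V_i-L)_+\|^2\leq\int_0^\infty8y\,e^{-(L+y)/2}\,dy=32\,e^{-L/2}\leq32\left(\frac{\Delta+1}{k}\right)^2 .
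\]
The triangle inequality yields $\|V\|\leq L+6$.

\emph{Bound on $\|1/\tau'\|$:} This is where the $J$ spare centers are used. Fix $s>s_1$, and divide $\mcX\setminus\mcB_s$ into $|G|$ \emph{cells} by nearest center in $G$. Set $\theta=\sqrt{\eps_s}/T_s$. By Lemma~\ref{lem:key}(a), summing over cells $\mcA$,
\begin{equation}\label{eqn:cells}
\sum_{\mcA}T_s\,\rho(\mcA)\lesssim\eps_sJ,\qquad\sum_{\mcA}\rho(\mcA)/\theta\lesssim\sqrt{\eps_s}\,J .
\end{equation}
Call a cell \emph{large} if $\rho(\mcA)>\theta/2$, and \emph{small} otherwise. A small cell is \emph{settled} by the first of its hits after which $\phi(\mcA)\leq\theta$.

Define a counter $Z$ as follows. A hit that settles a cell $\mcA$ adds $\phi(\mcA)/\theta\leq1$, evaluated just after the hit. Every other selection adds $1$. The counter is frozen after time $T_s$, or as soon as it is at least $J$. At most $|G|=t-J$ hits settle a cell, so
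\begin{equation}\label{eqn:earlyEnd}
\tau\leq T_s\quad\Longrightarrow\quad Z_\infty\geq J .
\end{equation}

At any stopping time, the future growth of $Z$ has conditional mean $\lesssim\sqrt{\eps_s}\,J$. This is checked for each of its four sources.
\begin{itemize}
\item Hits of $\mcB_s$ are bounded by Lemma~\ref{lem:key}(b).
\item By \eqref{eqn:cells} there are $\lesssim\sqrt{\eps_s}\,J$ large cells, so their hits are bounded by \eqref{eqn:hits} and \eqref{eqn:cells}.
\item A hit of an unsettled small cell adds $\min\{1,\phi(\mcA)/\theta\}$. By Lemma~\ref{lem:single}, this has conditional mean at most $\rho(\mcA)/\theta$, and the hit settles the cell with conditional probability at least $1/2$. The cell thus contributes at most $2\rho(\mcA)/\theta$ in expectation, and \eqref{eqn:cells} applies.
\item Before the counter is frozen, the settled cells have total potential at most $\theta Z<\theta J$. Their hits contribute at most $T_s\theta J=\sqrt{\eps_s}\,J$ in expectation.
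\end{itemize}

The bound on the mean is now iterated, in the manner of \citet{Khasminskii1959}. By Markov's inequality, $Z$ grows by a further $J/(4\nu)$ with conditional probability $\lesssim\sqrt{\eps_s}$, and on doing so it overshoots by at most $1$. Since $J\geq4\nu+2$, we have $(J-1)/2\geq\nu\bigl(J/(4\nu)+1\bigr)$. A future growth of $(J-1)/2$ therefore requires $\nu$ such stages in succession, and it has conditional probability $\lesssim\eps_s^{\nu/2}\leq2^{-s(2m+1)}$. Lemma~\ref{lem:product} with $z=(J-1)/2$ and \eqref{eqn:earlyEnd} give $Q(\tau\leq T_s)\lesssim2^{-s(2m+1)}$. Consequently
\[
\|1/\tau'\|^2\leq T_{s_1+1}^{-2}+\sum_{s>s_1}T_{s+1}^{-2}\,Q(\tau\leq T_s)\lesssim\Lambda^2\Bigl(1+\sum_{s>s_1}2^{-s}\Bigr)\lesssim\Lambda^2 .\qedhere
\]
\end{proof}

\subsubsection{Charging the wasted centers}
\label{sec:proofs:charge}

The final potential consists of three parts: the covered clusters, the set $\mcB$, and the uncovered clusters.

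Let $\Xi$ be the sum, over all clusters that are ever hit, of the potential of the cluster just after its first hit. The covered clusters have potential at most $\Xi$ at all times, and $\E[\Xi]\lesssim\phi^\ast$ by Lemmas~\ref{lem:single} and~\ref{lem:partition}.

For $\mcB$, use \eqref{eqn:mono} with Lemmas~\ref{lem:partition} and~\ref{lem:early}, noting that $V\geq1$:
\begin{equation}\label{eqn:Bcost}
\E[\phi_{T_\ast}(\mcB)]\lesssim\frac{\phi^\ast}{\Lambda T_\ast}\lesssim\phi^\ast,
\qquad
\E[\phi_\tau(\mcB)]\leq\E[\phi_{\tau'}(\mcB)]\leq\E[Y/\tau']\lesssim L\,\phi^\ast .
\end{equation}

It remains to bound the potential $U_T$ of the uncovered clusters at $T=\tau$. Let $u_T$ be $\Delta$ plus the number of uncovered clusters, and let $a_T=U_T/u_T$, with $a_T=0$ if $u_T=0$. Call a selection a \emph{miss} if it does not hit an uncovered cluster.

The process $a_T$ is a bounded supermartingale. Indeed, a miss cannot increase it. Given that an uncovered cluster is hit, that cluster has expected potential $\sum_i\phi(\mcA_i)^2/U\geq U/u$ before the hit, where the sum is over uncovered clusters. The new value of $a$ then has mean at most $(U-U/u)/(u-1)=U/u$ if $u>1$, and is zero if $u=1$.

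If $\tau<\infty$, exactly $u_\tau$ of the first $t$ selections are misses. Thus $U_\tau$ is obtained by charging $a_\tau$ to each of these misses. The same is true if $\tau=\infty$, when $U_\tau=a_\tau=0$. Call such a miss \emph{early} if it is a hit of $\mcB$ by time $T_\ast$, and \emph{ordinary} otherwise.

\emph{Ordinary misses:} Suppose that the $i$th selection is an ordinary miss. By optional stopping, its conditional expected charge is at most the value of $a$ just before it. At that moment $u\geq\max\{t-i+1,\Delta\}$, so this value is at most $\phi(\mcX)/\max\{t-i+1,\Delta\}$. Given the past and the time of the selection, an ordinary miss has probability at most $(\Xi+\phi_{T_\ast}(\mcB))/\phi(\mcX)$. The factors $\phi(\mcX)$ cancel, and by \eqref{eqn:Bcost} the total expected charge is at most
\[
\E[\Xi+\phi_{T_\ast}(\mcB)]\sum_{i=1}^{t}\frac1{\max\{t-i+1,\Delta\}}\lesssim L\,\phi^\ast .
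\]

\emph{Early misses:} Their number is at most $Y$ and is known at time $\tau'$. By optional stopping, their total expected charge is at most $\E[Ya_{\tau'}]$. By \eqref{eqn:mono}, a cluster that is uncovered at time $\tau'$ has $\phi_{\tau'}(\mcA_i)\leq V_i/\tau'$. If there is such a cluster, then $u_{\tau'}$ is at least $\Delta+1$ and at least the number of uncovered clusters. Using $V_i\leq L+(V_i-L)_+$, we obtain $a_{\tau'}\leq V/\tau'$. The total expected charge is therefore $\lesssim L\phi^\ast$ by Lemma~\ref{lem:early}.

Adding the three parts proves \eqref{eqn:target} for $t>J_0$. If $t\leq J_0$, take $\mcB=\emptyset$ and group all points by their nearest center in $C^\ast$. Lemma~\ref{lem:basic}(a) gives $\sum_i\rho(\mcA_i)\leq4^\ell J_0^{m-1}\phi^\ast$. All misses are then ordinary, and the bounds above for covered clusters and ordinary misses give \eqref{eqn:target}. $\hfill\qed$

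\section{Conclusion and Future Work}
\label{sec:concl}

Sampling by the fuzzy cost has been shown to give fuzzy $k$-means guarantees of the same order as those of $k$-means++ for hard clustering. The expected ratio is $\Theta(\log k)$ in the worst case with $k$ centers, and it is constant once a constant fraction of extra centers is allowed.

The main remaining question concerns the constant $K(\ell,m)$. The value produced by the proof grows without bound as $m\to1$, although the algorithm then tends to ordinary $D^\ell$ sampling. It would be useful to have a bound that is uniform for $1<m\leq2$, and a small explicit constant for the common choice $\ell=m=2$. Fuzzy versions of the greedy and parallel variants of $k$-means++ are also not covered by the present analysis.

\begin{thebibliography}{99}

\bibitem[Aggarwal et~al.(2009)]{Aggarwal2009}
A.~Aggarwal, A.~Deshpande, and R.~Kannan.
Adaptive sampling for $k$-means clustering.
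In \emph{APPROX--RANDOM}, pages 15--28, 2009.

\bibitem[Aggarwal and Krishnan(2012)]{Aggarwal2012}
V.~Aggarwal and S.~Krishnan.
Achieving approximate soft clustering in data streams.
arXiv:1207.6199, 2012.

\bibitem[Arthur and Vassilvitskii(2007)]{Arthur2007}
D.~Arthur and S.~Vassilvitskii.
$k$-means++: The advantages of careful seeding.
In \emph{SODA}, pages 1027--1035, 2007.

\bibitem[Bezdek(1981)]{Bezdek1981}
J.~C. Bezdek.
\emph{Pattern Recognition with Fuzzy Objective Function Algorithms}.
Plenum Press, 1981.

\bibitem[Bl\"omer et~al.(2016)]{Blomer2016}
J.~Bl\"omer, S.~Brauer, and K.~Bujna.
A theoretical analysis of the fuzzy $K$-means problem.
In \emph{ICDM}, pages 805--810, 2016. See also arXiv:1512.05947.

\bibitem[Bl\"omer et~al.(2018)]{Blomer2018}
J.~Bl\"omer, S.~Brauer, and K.~Bujna.
Coresets for fuzzy $K$-means with applications.
In \emph{ISAAC}, article 46, 2018.

\bibitem[Bl\"omer et~al.(2020)]{Blomer2020}
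J.~Bl\"omer, S.~Brauer, and K.~Bujna.
A complexity theoretical study of fuzzy $K$-means.
\emph{ACM Transactions on Algorithms}, 16(4):1--25, 2020.

\bibitem[Charikar et~al.(2002)]{Charikar2002}
M.~Charikar, S.~Guha, \'E.~Tardos, and D.~B. Shmoys.
A constant-factor approximation algorithm for the $k$-median problem.
\emph{Journal of Computer and System Sciences}, 65(1):129--149, 2002.

\bibitem[Chen et~al.(2025)]{Chen2025}
Y.~Chen, E.~N. Epperly, J.~A. Tropp, and R.~J. Webber.
Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations.
\emph{Communications on Pure and Applied Mathematics}, 2025.

\bibitem[Cohen-Addad et~al.(2016)]{CohenAddad2016}
V.~Cohen-Addad, P.~N. Klein, and C.~Mathieu.
Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics.
In \emph{FOCS}, 2016.

\bibitem[Dasgupta(2013)]{Dasgupta2013}
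S.~Dasgupta.
Algorithms for $k$-means clustering.
Lecture notes, University of California, San Diego, 2013.

\bibitem[Dunn(1973)]{Dunn1973}
J.~C. Dunn.
A fuzzy relative of the ISODATA process and its use in detecting compact well-separated clusters.
\emph{Journal of Cybernetics}, 3(3):32--57, 1973.

\bibitem[Huleihel et~al.(2021)]{Huleihel2021}
W.~Huleihel, A.~Mazumdar, and S.~Pal.
Fuzzy clustering with similarity queries.
In \emph{NeurIPS}, 2021.

\bibitem[Kaplan and Naori(2026)]{Kaplan2026}
H.~Kaplan and D.~Naori.
Tight bounds for $k$-median++ and improved bounds for $k$-means++.
arXiv:2611.18544, 2026.

\bibitem[Khas'minskii(1959)]{Khasminskii1959}
R.~Z. Khas'minskii.
On positive solutions of the equation $\mathfrak{A}u+Vu=0$.
\emph{Theory of Probability and Its Applications}, 4(3):309--318, 1959.

\bibitem[Liu et~al.(2021)]{Liu2021}
Q.~Liu, J.~Liu, M.~Li, and Y.~Zhou.
Approximation algorithms for fuzzy $C$-means problem based on seeding method.
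\emph{Theoretical Computer Science}, 885:146--158, 2021.

\bibitem[Makarychev et~al.(2020)]{Makarychev2020}
K.~Makarychev, A.~Reddy, and L.~Shan.
Improved guarantees for $k$-means++ and $k$-means++ parallel.
In \emph{NeurIPS}, 2020.

\bibitem[Stetco et~al.(2015)]{Stetco2015}
A.~Stetco, X.-J. Zeng, and J.~Keane.
Fuzzy $C$-means++: Fuzzy $C$-means with effective seeding initialization.
\emph{Expert Systems with Applications}, 42(21):7541--7548, 2015.

\bibitem[Wei(2016)]{Wei2016}
D.~Wei.
A constant-factor bi-criteria approximation guarantee for $k$-means++.
In \emph{NIPS}, 2016. arXiv:1605.04986.

\bibitem[Xu and Lange(2019)]{Xu2019}
J.~Xu and K.~Lange.
Power $k$-means clustering.
In \emph{ICML}, 2019.

\bibitem[Zhang et~al.(1999)]{Zhang1999}
B.~Zhang, M.~Hsu, and U.~Dayal.
$K$-harmonic means: A data clustering algorithm.
Technical Report HPL-1999-124, Hewlett-Packard Laboratories, 1999.

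\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:single}}
\label{app:single}

The argument is that of \citet{Arthur2007}, with the soft distance in place of the distance to the nearest center. Let $S(z)=\sum_{x\in\mcA}D(x,z)^\ell$. Lemma~\ref{lem:basic}(b) gives $\phi_C(z)\leq2^{\ell-1}(\phi_C(x)+D(x,z)^\ell)$. Averaging over $x\in\mcA$,
\[
\phi_C(z)\leq\frac{2^{\ell-1}}{|\mcA|}\bigl(\phi_C(\mcA)+S(z)\bigr).
\]
By Lemma~\ref{lem:basic}(a), $\phi_{C+z}(\mcA)\leq\min\{\phi_C(\mcA),S(z)\}$. Hence for any point $o$,
\[
\E[\phi_{C+z}(\mcA)]\leq\frac{2^{\ell-1}}{|\mcA|}\sum_{z\in\mcA}\frac{\phi_C(\mcA)+S(z)}{\phi_C(\mcA)}\min\{\phi_C(\mcA),S(z)\}
\leq\frac{2^\ell}{|\mcA|}\sum_{z\in\mcA}S(z)\leq4^\ell\sum_{x\in\mcA}D(x,o)^\ell,
\]
where the last step uses $D(x,z)^\ell\leq2^{\ell-1}(D(x,o)^\ell+D(z,o)^\ell)$. $\hfill\qed$

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

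Let $\Delta=t-k$, $h=\lfloor k/3\rfloor$ and $w=2(\Delta+1)$.

\emph{Case $h<e^8w$:} Here the logarithm in the theorem is bounded by an absolute constant. Take the vertices of a regular simplex with unit edges and $n=2t$ points. Any $t$ of them have potential $(n-t)t^{1-m}$, while $0<\phi^\ast\leq nk^{1-m}$. The ratio is at least $(k/t)^{m-1}/2$.

\emph{Case $h\geq e^8w$:} The harmonic sum of miss probabilities behind the hard lower bounds \citep{Arthur2007,Makarychev2020} is reproduced on an instance with no crowds. Set $\lambda=\ln(h/w)/(16w)$, so that $\lambda w\geq1/2$. Place the following $k-h$ groups on a line: $h$ \emph{cheap} pairs of points at distance $h^{-1/\ell}$, $h$ \emph{expensive} pairs at distance $\lambda^{1/\ell}$, and $k-3h$ single points. Selecting all points except one from each cheap pair shows that $\phi^\ast\leq1$, and $\phi^\ast>0$ because there are more than $k$ distinct points.

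Let the separation between groups tend to infinity. The expected potential converges, so it is enough to bound it in the limit. There the first $k-h$ selections take one point from each group. The remaining point of a pair then has potential $1/h$ or $\lambda$, and $h+\Delta$ selections remain. Call those from cheap pairs misses.

Consider the $i$th remaining selection, where $i\leq h$, and suppose that fewer than $w$ misses have occurred so far. The cheap pairs have total potential at least $1/2$, and at most $h-i+w$ expensive pairs still have an unselected point. A miss therefore has probability at least
\[
\frac{1/2}{1/2+\lambda(h-i+w)}\geq\frac1{4\lambda(h-i+w)} .
\]
The right-hand sides sum to some $\mu\geq\ln(h/w)/(4\lambda)=4w\geq8$. By coupling with independent Bernoulli variables and Chebyshev's inequality, fewer than $w$ misses occur with probability at most $\mu/(3\mu/4)^2\leq2/9$. If at least $w$ misses occur, then at least $w-\Delta\geq w/2$ expensive pairs are left with an unselected point, and the potential is at least $\lambda w/2=\ln(h/w)/32$. In this case $\ln(h/w)\gtrsim\ln(2+k/(\Delta+1))$, which proves the theorem. $\hfill\qed$

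\section{Proof of Proposition~\ref{prop:hard}}
\label{app:hard}

Take a regular simplex with unit edges and $2t$ vertices, together with $h=\lfloor k/4\rfloor$ pairs of points at distance $2^{-1/\ell}$, all groups being far apart. Selecting both points of each pair and $k-2h\geq k/2$ vertices shows that $0<\phi^\ast\leq2t(k/2)^{1-m}$.

With weights $D(z,C)^\ell$, the simplex has total weight at least $t$ throughout the run. Once one point of a pair is a center, each later step selects the other with probability at most $1/(2t)$. Each pair is therefore left with an unselected point with probability at least $1/2$. If the groups are far enough apart, such a point has fuzzy potential at least $1/4$. The expected fuzzy potential is thus at least $h/8\gtrsim(k^m/t)\,\phi^\ast$. $\hfill\qed$

\end{document}
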